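\documentclass[11pt,oneside]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\MET}{\mathrm{MET}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Projection Without Stored Dual Variables]{Projection Without Stored Dual Variables: Linear Convergence on Polyhedra and the Rate After One Shuffle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dykstra's method projects a point onto a polyhedron at a linear rate and supplies lower bounds on the optimum, but it stores a dual variable for each constraint. We show that this storage is unnecessary. The Halpern--Bauschke iteration keeps only a constant number of primal vectors. We prove that, on every polyhedron and for every fixed constraint order, a weighted difference of its consecutive iterates converges linearly, as does a lower bound computed along the way. The ratio depends only on the constraint normals, while the prefactor depends on the instance.

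We then prove a global bound for any $M$ closed convex sets that admit Lagrange multipliers. If the sets are shuffled once and that order is reused, then after $k$ passes the undifferenced iterate has expected squared error and dual gap $\widetilde O(B^2/\sqrt k)$. Here $B^2$ is the squared distance to the feasible set plus the squared norm of the multipliers, and $\widetilde O$ hides only powers of $\log M$. The exponent of $k$ is optimal for this iteration, and without the shuffle $\Omega(M)$ passes can be necessary. For $\ell_2$ metric nearness and regularized correlation clustering on $n$ nodes we obtain a linearly convergent solver with $O(n^2)$ memory and $O(n)$ parallel rounds per pass. When the ratio of the weights is bounded, polylogarithmically many passes reach any fixed accuracy, measured against the optimum for the first problem and against the total weight for the second.
\end{abstract}

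\maketitle

\section{Introduction}

Many convex relaxations in graph clustering have a variable for each pair of nodes and triangle inequalities for each triple. Veldt, Gleich, Wirth and Saunderson~\cite{veldt} showed that these problems can be solved with up to $10^{11}$ constraints by regularizing the objective and applying Dykstra's projection method. The method visits one constraint at a time, converges linearly, and produces lower bounds that tell the user when to stop. In exchange it remembers a dual variable for every constraint. It may therefore need $\Theta(n^3)$ memory to compute an answer of size $O(n^2)$.

Their paper ends with three challenges. The methods of Bauschke and Haugazeau need no dual variables, but they have much weaker guarantees and it is hard to tell when they have converged. Visiting constraints at random is expensive compared with sweeping through them in a fixed order. Finally, parallel variants that average over all constraints barely move. The first two challenges are not special to triangle inequalities. They ask whether linear convergence and dual bounds really require dual memory, and how much of the benefit of randomness survives when the order never changes.

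We answer both questions with one iteration, which is the Halpern--Bauschke method anchored once per pass. Its iterates $u^k$ generally have an error of order $1/k$ on a polyhedron. We show that this error is a \emph{fixed vector} divided by $k$, up to an exponentially small term. As a result $ku^k-(k-1)u^{k-1}$ converges linearly, and a single scalar accumulated during the pass gives a linearly convergent lower bound (Theorem~\ref{thm:linear}). No nondegeneracy assumption is needed. The ratio depends only on the constraint normals and the prefactor depends on the instance, just as in the classical theorem for Dykstra's method.

That result says little about the early passes, so our main technical contribution is a bound that holds from the start. For arbitrary closed convex sets admitting Lagrange multipliers, one initial shuffle gives $u^k$ an expected squared error and dual gap of $\widetilde O(B^2/\sqrt k)$, where $B$ is the norm of the multipliers together with the optimal displacement (Theorem~\ref{thm:shuffle}). The dimension does not appear, and the number of sets enters only through logarithms and through $B$. We give an instance on which the squared error is $\Omega(B^2/\sqrt k)$ for every order (Theorem~\ref{thm:lower}). For metric constraints with bounded weight ratio, we show that $B$ is at most a constant times the distance to the feasible set. Grouping these constraints into $3n$ blocks then yields a parallel solver with $O(n^2)$ memory that has both guarantees (Corollary~\ref{cor:metric}).

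\section{Background and Related Work}

Our results draw on three lines of work.

\subsection{Projection Methods With and Without Dual Variables}
Dykstra's method~\cite{dykstra}, which coincides with Hildreth's~\cite{hildreth} for half-spaces, converges linearly on polyhedra~\cite{deutsch}, although it can first stall for an arbitrarily long time~\cite{stalling}. The iteration we study goes back to Halpern~\cite{halpern} and Bauschke~\cite{bauschke}. Barros et al.~\cite{barros} recently gave rates for Halpern iterates under H\"older error bounds. For Haugazeau's method, Pang~\cite{pang} proved an $O(1/k)$ rate in objective value under linear regularity and showed that it is attained on a simple example. Malitsky and Tam~\cite{malitsky} proved that frugal resolvent splittings for $M$ monotone operators must keep $M-1$ vectors. Their model requires a stationary iteration, whereas ours depends on the pass number.

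The differencing step is a form of Richardson extrapolation; see Bach~\cite{bach} for other uses in optimization. Our analysis of it uses a theorem of Pazy~\cite{pazy}, and is related to Kohlberg's invariant half-lines for piecewise linear nonexpansive maps~\cite{kohlberg}. Differences of diverging iterates have also been used to certify that a linear program is infeasible~\cite{applegate,lu}. We are not aware of an earlier projection method that is proved to converge linearly to the nearest point of every polyhedron while storing $O(1)$ primal vectors.

\subsection{Random Orders}
Projection methods that sample a fresh constraint at each step are well understood~\cite{leventhal,nedic,necoara}. Those analyses rely on the next constraint being independent of the current point, which fails when an order is reused. For linear systems, Oswald and Zhou~\cite{oswald} studied a one-time reordering. Their bound contains the norm of the Gram matrix, which can be as large as $M$. Sun and Ye~\cite{sunye} showed that the linear rate of cyclic coordinate descent can be worse than that of the randomized method by a factor of order $M^2$. Single-shuffle bounds for gradient methods assume smooth~\cite{mishchenko} or Lipschitz~\cite{koren,liuzhou} components, and so do not cover a list of constraint sets.

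\subsection{Solvers for Metric Constraints}
Ruggles et al.~\cite{ruggles} parallelized the solver of~\cite{veldt} by projecting simultaneously onto triangle inequalities that share no variable. We use the same idea. Sonthalia and Gilbert~\cite{sonthalia} save memory by forgetting inactive constraints, but keep dual variables for the active ones. At moderate accuracy, some of the underlying linear programs can instead be handled by multicommodity flow algorithms~\cite{garg}. Our subject is projection methods, and we do not claim faster running times than those algorithms.

\section{A Projection Method Without Stored Dual Variables}

Equip $\R^N$ with any inner product. Let $C_1,\dots,C_M$ be closed convex sets with nonempty intersection $C$, and let $z\in\R^N$. We wish to solve
\begin{equation}\label{bap}
\min_{x\in C}\; Q(x)=\tfrac12\|x-z\|^2 .
\end{equation}
Write $x^*$ for the minimizer and $Q^*=Q(x^*)$. The regularized programs of~\cite{veldt} take this form after completing the square.

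Vectors $g_1,\dots,g_M$ are \emph{multipliers} if $\sum_j g_j=z-x^*$ and $\ip{g_j}{x-x^*}\le0$ for all $x\in C_j$. They always exist when the sets are polyhedral, and also when the relative interiors of the sets have a common point. We assume throughout that they exist, fix any choice of them, and set
\[
B^2=\|z-x^*\|^2+\sum_{j=1}^M\|g_j\|^2 .
\]
The algorithm does not need to know $B$.

\subsection{The Iteration}
In pass $k$, Algorithm~\ref{alg} adds $z$ to its working vector and then projects it onto the dilated sets $kC_j$ in turn. For a half-space, dilation just multiplies the right-hand side by $k$. If $\Pi$ is the composition of the projections onto the undilated sets, then $u^k=v^k/k$ satisfies
\[
u^k=\Pi\left(\tfrac1k z+\left(1-\tfrac1k\right)u^{k-1}\right),
\]
which is the Halpern--Bauschke iteration. We also report the difference $x^k=ku^k-(k-1)u^{k-1}$ and two scalars. Note that $u^k$ is the average of $x^1,\dots,x^k$. Apart from the ordered list of constraints, which is only read, the method stores $O(1)$ vectors and scalars.

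\begin{algorithm}[tb]
\caption{Differenced Halpern--Bauschke method}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $z$, and the sets $C_1,\dots,C_M$ listed in an order $\pi$
\State $v^0:=0$
\For{$k=1,2,\dots$}
\State $v:=v^{k-1}+z$, \quad $h_k:=0$
\For{each $j$ in the order $\pi$}
\State $v':=P_{kC_j}(v)$, \quad $h_k:=h_k+\ip{v-v'}{v'}/k$, \quad $v:=v'$
\EndFor
\State $v^k:=v$
\State $x^k:=v^k-v^{k-1}$, \quad $D_k:=\frac12\|z\|^2-\frac12\|x^k\|^2-h_k$
\State $u^k:=v^k/k$, \quad $\bar D_k:=\frac12\|z\|^2-\frac12\|u^k\|^2-(h_1+\dots+h_k)/k$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Lower Bounds}
Let $v_j^k$ be the working vector just after the projection onto $kC_j$, and let $y_j^k$ be the vector $v-v'$ removed by that projection. Let $\sigma_j(y)=\sup_{x\in C_j}\ip yx$, and define
\[
s_k=\sum_{j=1}^M\left(\sigma_j(y_j^k)-\ip{y_j^k}{x^*}\right)\ge0 .
\]
The $y_j^k$ act as dual variables, although each is discarded as soon as it is computed.

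\begin{lemma}\label{lem:gap}
Both $D_k$ and $\bar D_k$ are lower bounds on $Q^*$. More precisely,
\[
Q^*-D_k=\tfrac12\|x^k-x^*\|^2+s_k,\qquad
Q^*-\bar D_k=\tfrac12\|u^k-x^*\|^2+\frac1k\sum_{l\le k}s_l .
\]
\end{lemma}

\begin{proof}
For any vector $x$ and scalar $h$,
\[
Q^*-\left(\tfrac12\|z\|^2-\tfrac12\|x\|^2-h\right)=\tfrac12\|x-x^*\|^2+h-\ip{z-x}{x^*}.
\]
Since $y_j^k$ is normal to $kC_j$ at $v_j^k$, we have $\sigma_j(y_j^k)=\ip{y_j^k}{v_j^k}/k$. Also $z-x^k=\sum_jy_j^k$. Hence $h_k-\ip{z-x^k}{x^*}=s_k$. Apply the identity to $(x^k,h_k)$, and to the average of these pairs over the first $k$ passes.
\end{proof}

\subsection{An Energy Identity}
Translating $z$ and all the sets by $-x^*$ translates every working vector of pass $k$ by $-kx^*$. It leaves $y_j^k$, $s_k$, $B$ and both gaps unchanged. In the convergence proofs we may therefore assume $x^*=0$. Each set then contains the origin, so $\sigma_j\ge0$ and
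\begin{equation}\label{inpass}
\|v_j^k\|\le\|v^{k-1}\|+\|z\| .
\end{equation}
We treat the addition of $z$ as one more step, with label $0$, by setting $y_0^k=g_0=-z$ and $v_0^k=v^{k-1}+z$. Then $\sum_{j=0}^Mg_j=0$ and $\sum_{j=0}^M\|g_j\|^2=B^2$. Define
\[
q_l=\sum_{j=0}^M\|y_j^l\|^2,\qquad Z_k=\tfrac12\|v^k\|^2+\sum_{l\le k}\left(\tfrac12q_l+l\,s_l\right).
\]

\begin{lemma}\label{lem:energy}
If $x^*=0$, then for every order
\begin{equation}\label{energy}
Z_k=\sum_{l\le k}\ip z{v_0^l}\le-\sum_{l\le k}\sum_{j=0}^M\ip{g_j}{v_j^l}.
\end{equation}
In particular, $Z_k\le2kM^2B^2$.
\end{lemma}

\begin{proof}
Step $j$ of pass $l$ lowers $\frac12\|v\|^2$ by $\ip{y_j^l}{v_j^l}+\frac12\|y_j^l\|^2$. Summing over all steps, and using $\sum_{j\ge1}\ip{y_j^l}{v_j^l}=ls_l$, gives the equality. The inequality holds because $\ip{g_j}{v_j^l}\le0$ for $j\ge1$. Finally,
\[
-\sum_{j=0}^M\ip{g_j}{v_j^l}=\sum_{j=1}^M\ip{g_j}{v_0^l-v_j^l}
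\le\sum_{j=1}^M\|g_j\|\sum_{i=1}^M\|y_i^l\|\le MB\sqrt{q_l}\le M^2B^2+\frac{q_l}4,
\]
so $Z_k\le kM^2B^2+Z_k/2$.
\end{proof}

\section{Linear Convergence on Polyhedra}

\begin{theorem}\label{thm:linear}
Let $a_1,\dots,a_M$ be unit vectors. There is a constant $c\in(0,1)$, depending only on these vectors, with the following property. Let $C_j=\{x:\ip{a_j}x\le b_j\}$ have nonempty intersection, let $z\in\R^N$, and run Algorithm~\ref{alg} in any fixed order. Then there is a constant $\Gamma$, depending on the instance and the order, such that for all $k$,
\[
\|x^k-x^*\|\le\Gamma c^k,\qquad 0\le Q^*-D_k\le\Gamma c^{2k}.
\]
\end{theorem}

\begin{proof}
Assume $x^*=0$, so that every $b_j\ge0$, and let $I=\{j:b_j=0\}$.

\emph{The passes become identical.} By Lemma~\ref{lem:energy} and~\eqref{inpass}, all working vectors in pass $k$ have norm $O(\sqrt k)$. For large $k$ they therefore satisfy $\ip{a_j}v<kb_j$ for every $j\notin I$. The remaining sets satisfy $kC_j=C_j$. Thus, for large $k$, we have $s_k=0$ and $v^k=S(v^{k-1})$, where the fixed nonexpansive map $S$ adds $z$ and then projects onto the sets $C_j$, $j\in I$, in order.

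\emph{The map $S$ has a fixed point.} Pazy's theorem~\cite{pazy} states that for a nonexpansive map $S$ of a Hilbert space, $S^k(v)/k$ converges to the point of least norm in the closure of the range of $S-\mathrm{Id}$. Since $v^k/k\to0$, this closure contains $0$. The space is covered by finitely many closed polyhedra on each of which $S$ is affine. The range of $S-\mathrm{Id}$ is thus a finite union of polyhedra, and is closed. Hence $S(p)=p$ for some $p$.

\emph{The vectors $v^k$ converge.} Let $\hat y_j$, $j\in I$, be the vectors removed in a pass of $S$ started at $p$. They sum to $z$. Projections are firmly nonexpansive, so for large $k$,
\[
\|v^k-p\|^2\le\|v^{k-1}-p\|^2-\sum_{j\in I}\|y_j^k-\hat y_j\|^2 .
\]
It follows that $v^k$ is bounded, that $y_j^k\to\hat y_j$, and that $v^k-v^{k-1}\to0$. Any cluster point of $v^k$ is therefore a fixed point. Taking $p$ to be a cluster point in the inequality above shows that $v^k\to p$.

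\emph{The convergence is linear.} For $j\in I$, let $p_j$ be the vector that enters step $j$ in the pass started at $p$. For all sufficiently small $e$,
\[
P_{C_j}(p_j+e)-P_{C_j}(p_j)=P_{K_j}(e),\qquad
K_j=\begin{cases}a_j^\perp&\text{if }\ip{a_j}{p_j}>0,\\ C_j&\text{if }\ip{a_j}{p_j}=0,\\ \R^N&\text{if }\ip{a_j}{p_j}<0.\end{cases}
\]
Set $K_j=\R^N$ for $j\notin I$, and $K=\bigcap_jK_j$. For large $k$, the error $e^{k+1}=v^{k+1}-p$ is obtained from $e^k$ by projecting onto the cones $K_j$ in turn. Hoffman's bound~\cite{hoffman} gives a constant $H$ such that $\dist(e,K)\le H\max_j\dist(e,K_j)$ for all $e$. The normals allow at most $3^M$ systems $(K_j)$, so we can choose one $H\ge2$ that depends only on the normals.

Let $\tau$ be the sum of the squared lengths of the steps from $e^k$ to $e^{k+1}$. Then $\dist(e^k,K_j)\le\sqrt{M\tau}$ for every $j$, and so
\[
\dist(e^{k+1},K)^2\le\dist(e^k,K)^2-\tau\le c^2\dist(e^k,K)^2,\qquad c^2=1-\frac1{MH^2}.
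\]
The distance from $e^l$ to $P_K(e^k)$ does not increase for $l\ge k$, and $e^l\to0$. Hence $\|P_K(e^k)\|\le\dist(e^k,K)$, which gives $\|e^k\|\le2\dist(e^k,K)=O(c^k)$. Since $x^k=e^k-e^{k-1}$, and $s_k=0$ for large $k$, Lemma~\ref{lem:gap} gives both bounds for large $k$. Increasing $\Gamma$ covers the finitely many earlier passes.
\end{proof}

In the original coordinates, the proof shows that $u^k=x^*+p/k+O(c^k)$. This explains why the method looks slow when only $u^k$ is monitored.

\section{Convergence Guarantees After One Shuffle}

We return to general convex sets. For a badly chosen order, some polynomial dependence on $M$ is unavoidable, as a standard example shows (cf.~\cite{oswald}). Let $C_j$ be the line through the origin of $\R^2$ at angle $2\pi j/M$, with $M\ge40$ and unit normal $a_j$, and let $z=(1,0)$. The multipliers $g_j=\frac2M\ip z{a_j}a_j$ give $B^2\le2$. In the natural order $x^l=\cos^{Ml}(2\pi/M)\,z$, so $\|u^k-x^*\|\ge\frac12$ for all $k\le M/40$. One shuffle removes this behavior on every instance.

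\begin{theorem}\label{thm:shuffle}
Let $C_1,\dots,C_M$ be closed convex sets for which~\eqref{bap} has multipliers, and let $L=\lceil\log_2(M+1)\rceil$. Run Algorithm~\ref{alg} with a single uniformly random order, used in every pass. Then for all $k\ge1$,
\[
\tfrac12\,\E\|u^k-x^*\|^2\le\E\left[Q^*-\bar D_k\right]\le O\left(\frac{L^2}{\sqrt k}+\frac{L^4\log(2k)}k\right)B^2,
\]
where the implied constant is absolute.
\end{theorem}

When the sets are affine, $x^k=\Pi^kz$. In that case the theorem bounds the error of the averaged iterates of ordinary cyclic projections, including Kaczmarz's method.

\subsection{An Inequality for Randomly Ordered Loops}
By~\eqref{energy}, we need to show that the expected working vector at step $j$ depends little on $j$. After one pass the working vector depends on the whole order, so there is no fresh randomness to use. Instead we compare runs with different orders. In any run the vector after step $j$ lies in a dilate of $C_j$, and in any other run step $j$ moves along a normal of that same set. The next lemma turns this into the required estimate.

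Let $m=M+1$, and let $\pi$ range over the circular orders of $\{0,\dots,M\}$. Cutting the circle at label $0$ identifies these with the orders of the $M$ sets. Write $j^-$ for the predecessor of $j$ in $\pi$.

\begin{lemma}\label{lem:loop}
Let $X_0,\dots,X_M$ be $\R^N$-valued functions of $\pi$, and put $Y_j=X_{j^-}-X_j$. Suppose there are nonnegative functions $\alpha_j,\beta_j$ such that
\begin{equation}\label{cross}
\ip{Y_j(\pi)}{X_j(\pi')}\le\alpha_j(\pi)+\beta_j(\pi')\qquad\text{for all }j,\pi,\pi'.
\end{equation}
For uniformly random $\pi$, define
\[
\mu=\frac1m\sum_j\E X_j,\quad R^2=\frac1m\sum_j\E\|X_j\|^2,\quad V=\sum_j\E\|Y_j\|^2,\quad A=\sum_j\E(\alpha_j+\beta_j).
\]
Then
\[
\sum_j\|\E X_j-\mu\|^2\le4L^2A+6L^2R\sqrt V+89L^4V .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: continuous time.} Give the labels independent uniform positions $\omega_0,\dots,\omega_M$ on the circle $\TT=\R/\mathbb Z$, and let $\pi$ be the circular order they induce. This order is uniform and independent of any single $\omega_j$. Let $X(t)=X_j$, where $j$ is the last label at or before $t$. For $0<a<1$,
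\begin{equation}\label{jumps}
X(t)-X(t+a)=\sum_{j:\ \omega_j\in(t,t+a]}Y_j .
\end{equation}
Given the unlabeled set of positions, the labels are assigned uniformly. Hence the label of any given position is uniform and independent of $\pi$. In particular, $\E X(t)=\mu$ and $\E\|X(t)\|^2=R^2$.

Let $\E_j$ denote integration over $\omega_j$, and define
\[
T=\prod_i\frac{\mathrm{Id}+\E_i}2,\qquad T^{(j)}=\prod_{i\ne j}\frac{\mathrm{Id}+\E_i}2,\qquad \nabla_j=(\mathrm{Id}-\E_j)\,T^{(j)} .
\]
The noise operator $T$ averages over the experiment in which each position is resampled with probability $\frac12$. All these operators commute with rotating every position by the same amount. Recall the orthogonal decomposition $F=\sum_UF^U$ of a square-integrable function of $\omega$, where $F^U=\prod_{i\in U}(\mathrm{Id}-\E_i)\prod_{i\notin U}\E_i\,F$ (see~\cite[Chapter 8]{odonnell}). The operator $T$ multiplies $F^U$ by $2^{-|U|}$. The operator $\nabla_j$ multiplies it by $2^{1-|U|}$ if $j\in U$, and by $0$ otherwise. Since $r4^{1-r}\le\min\{1,2\cdot2^{-r}\}$ for all integers $r\ge0$,
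\begin{equation}\label{noise}
\sum_j\E\|\nabla_jF\|^2\le\min\left\{\E\|F\|^2,\ 2\,\E\ip F{TF}\right\}.
\end{equation}

\emph{Step 2: the influence of a label after time $t$.} Let $f_j(t)$ be the function $\nabla_jX(t)$ with $\omega_j$ fixed at $0$. It is a bounded function of the other $M$ positions. We regard $f(t)=(f_0(t),\dots,f_M(t))$ as a vector in the Hilbert space $\bigoplus_jL^2(\TT^M;\R^N)$, and set
\[
\bar f=\int_\TT f(t)\,dt,\qquad\Omega=\sup_t\|f(t)-\bar f\|<\infty .
\]
Rotating all positions gives
\begin{equation}\label{slice}
\|f_j(t)\|^2=\E\left[\|\nabla_jX(0)\|^2\mid\omega_j=-t\right].
\end{equation}
Integrating over $t$ and using~\eqref{noise} shows that $\|\bar f\|\le R$. Thus $\|f(t)\|\le R+\Omega$ for every $t$.

When $\omega_j=0$ we have $X(0)=X_j$, so the mean of the function $f_j(0)$ is $\E X_j-\mu$. The mean of $\bar f_j$ is $\E\nabla_jX(0)=0$. Therefore
\[
\sum_j\|\E X_j-\mu\|^2\le\|f(0)-\bar f\|^2\le\Omega^2,
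\]
and it remains to bound $\Omega$.

\emph{Step 3: very short intervals.} Fix $t$ and $0<a\le1/m$, and let $\Delta=X(t+a)-X(t)$. Averaging operators contract $L^2$, so
\[
\|f(t+a)-f(t)\|^2\le2\sum_j\E\left[\|\Delta\|^2\mid\omega_j=0\right]+2m\,\E\|\Delta\|^2 .
\]
Consider two distributions for $\omega$: the original one, and the one in which a uniformly random label is placed at $0$. In both, the labels are uniform given the unlabeled positions. Let $\nu$ be the number of positions in $(t,t+a]$. By~\eqref{jumps} and Cauchy--Schwarz, the expectation of $\|\Delta\|^2$ given the unlabeled positions is at most $\nu^2V/m$. In both cases $\nu$ is dominated by $1+\mathrm{Bin}(m,1/m)$, whose second moment is at most $5$. Hence
\begin{equation}\label{fine}
\|f(t+a)-f(t)\|^2\le20V .
\end{equation}

\emph{Step 4: intervals of any length.} We claim that for $0<a<1$,
\begin{equation}\label{coarse}
\int_\TT\|f(t+a)-f(t)\|^2\,dt\le\Theta a,\qquad\text{where }\Theta=4A+6\sqrt V(R+\Omega).
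\end{equation}
By rotation, the left side equals $\sum_j\E\|\nabla_j(X(a)-X(0))\|^2$. The operator $T$ is self-adjoint, and $\E\ip{X(a)}{TX(a)}=\E\ip{X(0)}{TX(0)}$. By~\eqref{noise} and~\eqref{jumps}, the left side is therefore at most
\begin{equation}\label{window}
4\,\E\ip{X(0)-X(a)}{TX(0)}=4\int_0^a\sum_j\E\left[\ip{Y_j}{TX(0)}\mid\omega_j=s\right]ds .
\end{equation}

Let $\widetilde X_j$ be the function $T^{(j)}X(0)$ with $\omega_j$ fixed at $0$. It is an average of vectors $X_j(\pi')$, where $\pi'$ arises by moving label $j$ to $0$ and resampling some of the other positions. By~\eqref{cross}, $\ip{Y_j}{\widetilde X_j}\le\alpha_j+\widetilde\beta_j$, where $\widetilde\beta_j$ is the same average of $\beta_j(\pi')$. Given $\omega_j=s$, each of $\pi$ and $\pi'$ is uniform. Hence
\[
\sum_j\E\left[\ip{Y_j}{\widetilde X_j}\mid\omega_j=s\right]\le A .
\]
Next, $TX(0)=\E_jT^{(j)}X(0)+\frac12\nabla_jX(0)$ and $\widetilde X_j=\E_jT^{(j)}X(0)+f_j(0)$. Subtracting gives
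\[
TX(0)-\widetilde X_j=\tfrac12\nabla_jX(0)-f_j(0).
\]
Since $\E[\|Y_j\|^2\mid\omega_j=s]=\E\|Y_j\|^2$, Cauchy--Schwarz and~\eqref{slice} yield
\[
\sum_j\E\left[\ip{Y_j}{TX(0)-\widetilde X_j}\mid\omega_j=s\right]\le\sqrt V\left(\tfrac12\|f(-s)\|+\|f(0)\|\right)\le\tfrac32\sqrt V(R+\Omega).
\]
Inserting the two estimates into~\eqref{window} proves~\eqref{coarse}.

\emph{Step 5: dyadic chaining.} Fix $t$, and let $f^{[r]}$ be the average of $f$ over $[t,t+2^{-r}]$, so that $f^{[0]}=\bar f$. For $r\ge1$, Cauchy--Schwarz and~\eqref{coarse} give
\[
\|f^{[r]}-f^{[r-1]}\|=2^{r-1}\left\|\int_t^{t+2^{-r}}\left(f(s)-f(s+2^{-r})\right)ds\right\|\le\tfrac12\sqrt\Theta .
\]
Since $2^{-L}\le1/m$, inequality~\eqref{fine} gives $\|f(t)-f^{[L]}\|\le\sqrt{20V}$. Thus $\Omega\le\frac12L\sqrt\Theta+\sqrt{20V}$, and
\[
\Omega^2\le\tfrac12L^2\Theta+40V=2L^2A+3L^2R\sqrt V+3L^2\Omega\sqrt V+40V .
\]
Now use $3L^2\Omega\sqrt V\le\frac12\Omega^2+\frac92L^4V$ and rearrange.
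\end{proof}

\subsection{Applying the Inequality}

\begin{proof}[Proof of Theorem~\ref{thm:shuffle}]
The first inequality is part of Lemma~\ref{lem:gap}. For the second, assume $x^*=0$ and let $\varphi(l)=l^{3/2}+L^2l$. Fix a finite horizon, and let $\Lambda$ be the maximum of $\E Z_l/\varphi(l)$ over all $l$ up to that horizon. Since $Z_l\ge\sum_{r\le l}rs_r$, summation by parts shows that for every $k$ within the horizon,
\begin{equation}\label{abel}
\sum_{l\le k}\E s_l\le\frac{\E Z_k}k+\sum_{l<k}\frac{\E Z_l}{l(l+1)}\le\Lambda\left(3\sqrt k+L^2(1+\ln k)\right).
\end{equation}
Also $\frac12\E\|u^k\|^2\le\Lambda\varphi(k)/k^2$. By Lemma~\ref{lem:gap}, it is enough to prove that $\Lambda=O(L^2B^2)$.

Let $k$ now be an index attaining the maximum. We apply Lemma~\ref{lem:loop} to $X_j=\sum_{l\le k}v_j^l$. Then
\[
Y_j=\sum_{l\le k}y_j^l\quad(j\ge1),\qquad Y_0=\sum_{l\le k}v^l-\sum_{l\le k}(v^{l-1}+z)=v^k-kz .
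\]
For $j\ge1$, convexity gives $X_j(\pi')\in\frac{k(k+1)}2C_j$ for every order $\pi'$. So~\eqref{cross} holds with $\alpha_j=k^2\sum_{l\le k}\sigma_j(y_j^l)$ and $\beta_j=0$. For $j=0$, equation~\eqref{energy} gives $\ip z{X_0(\pi')}=Z_k(\pi')\ge0$, and hence $\ip{Y_0(\pi)}{X_0(\pi')}\le\ip{v^k(\pi)}{X_0(\pi')}$. So~\eqref{cross} holds with $\alpha_0=\frac k2\|v^k\|^2$ and $\beta_0=\frac1{2k}\|X_0\|^2$.

We bound the three parameters, using $k\|z\|^2\le\sum_{l\le k}q_l\le2Z_k$. First, $\sum_{j\ge1}\|Y_j\|^2\le2kZ_k$ and $\|Y_0\|^2\le4Z_k+4kZ_k$, so
\[
V\le10k\Lambda\varphi(k).
\]
Second, \eqref{inpass} gives $\|X_j\|^2\le2k\sum_{l\le k}(\|v^{l-1}\|^2+\|z\|^2)\le4k\sum_{l\le k}Z_l$ for every $j$. Hence
\[
R^2\le\max_j\E\|X_j\|^2\le4k^2\Lambda\varphi(k).
\]
Third, by~\eqref{abel} and $1+\ln k\le2\sqrt k$,
\[
A\le k^2\sum_{l\le k}\E s_l+3k\Lambda\varphi(k)=O\left(k^{3/2}\Lambda\varphi(k)\right).
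\]
Lemma~\ref{lem:loop} now yields
\[
\sum_j\|\E X_j-\mu\|^2=O\left(L^2(k^{3/2}+L^2k)\Lambda\varphi(k)\right)=O\left(L^2\Lambda\varphi(k)^2\right).
\]
Finally, we use~\eqref{energy} and the fact that the $g_j$ are deterministic and sum to zero:
\[
\Lambda\varphi(k)=\E Z_k\le-\sum_{j=0}^M\ip{g_j}{\E X_j-\mu}\le O\left(BL\sqrt\Lambda\,\varphi(k)\right).
\]
This gives $\Lambda=O(L^2B^2)$.
\end{proof}

\subsection{A Matching Lower Bound}
One might hope to improve $1/\sqrt k$ to $1/k$. The next example rules this out. Taking $M=312k$ in it shows that Theorem~\ref{thm:shuffle} is tight up to logarithmic factors.

\begin{theorem}\label{thm:lower}
For every $k\ge1$ and $M\ge312k$ there are $M$ linear subspaces, a point $z\ne x^*$ and multipliers such that, for every fixed order, every convex combination $x$ of $x^1,\dots,x^k$ satisfies
\[
\|x-x^*\|^2\ge\frac{B^2}{6000\sqrt k}.
\]
This includes $x=u^k$ and $x=x^k$. The latter is also the iterate of Dykstra's method after $k$ passes.
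\end{theorem}

\begin{proof}
Use the standard inner product, with coordinates $\eta_1,\dots,\eta_M$ and one coordinate $\xi_{ij}=\xi_{ji}$ for each $1\le i\le j\le M$. Let
\[
C_j=\{\eta_i=\xi_{ij}\text{ for all }i\}.
\]
Projection onto $C_j$ averages each of the $M$ disjoint pairs $(\eta_i,\xi_{ij})$. Let $z$ equal $1$ on the coordinates $\xi_{ii}$ and $0$ elsewhere. The intersection of the sets consists of the constant vectors, so $x^*=\theta\one$ with $\theta=2/(M+3)$. Let $g_j$ have entry $\lambda_{ij}$ at $\xi_{ij}$ and $-\lambda_{ij}$ at $\eta_i$, where $\lambda_{jj}=1-\theta$ and $\lambda_{ij}=-\theta/2$ for $i\ne j$. Then $g_j\perp C_j$, $\sum_jg_j=z-x^*$ and $\|g_j\|^2=2-3\theta$. Hence $B^2\le3M$.

The instance is invariant under relabeling, so we may use the order $1,\dots,M$. For subspaces, both $x^l$ and Dykstra's iterate equal $\Pi^lz$. We describe this vector by a random walk. Start a particle at each $\xi_{ii}$. In step $j$, a particle at either member of a pair $(\eta_i,\xi_{ij})$ moves to a uniformly random member of that pair. Then $x^l$ records the expected number of particles at each coordinate after $l$ passes.

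Let $G,G'$ be independent with $\Pr(G=r)=\Pr(G'=r)=2^{-r-1}$ for $r\ge0$. They have mean $1$ and variance $2$. A particle that begins a pass at $\xi_{ab}$, with $a\le b$, is first touched in step $a$. It is carried in $\eta_b$ until it is dropped at $\xi_{a+G,b}$, unless step $b$ comes first. From step $b$ on it is carried for a further geometric number of steps. One pass therefore acts by
\[
(a,b)\mapsto\left(\min\{a+G,b\},\ b+G'\right),
\]
as long as the second index does not exceed $M$. Consider this chain on the integers, started at $(i,i)$. After $l$ passes the gap is $b_l-a_l=r_l+G_l'$, where $r_1=0$ and $r_{l+1}=\max\{r_l+G_l'-G_{l+1},0\}$. The increment $G'_l-G_{l+1}$ has mean zero and is independent of $r_l$. Hence $\E r_{l+1}^2\le\E r_l^2+4$, and $\E(b_l-a_l)\le3\sqrt k$ for $l\le k$. Also $\E(b_l-i)=l\le k$.

Let $J$ be the set of coordinates $\xi_{ab}$ with $|b-a|<12\sqrt k$, so that $|J|\le13M\sqrt k$. By Markov's inequality, a particle with $i\le M/2$ has $b_l\le M$ and lies in $J$ after pass $l$ with probability at least $\frac12$. So the entries of each $x^l$, and hence those of $x$, sum to at least $M/6$ on $J$. The entries of $x^*$ sum to at most $26\sqrt k\le M/12$ on $J$. By Cauchy--Schwarz,
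\[
\|x-x^*\|^2\ge\frac{(M/12)^2}{13M\sqrt k}=\frac M{1872\sqrt k}\ge\frac{B^2}{6000\sqrt k}.\qedhere
\]
\end{proof}

\section{Implementing the Method for Metric-Constrained Optimization}

Let $n\ge3$, and let $\MET$ be the cone of vectors $x=(x_{ij})$, indexed by pairs of nodes, that satisfy $x_{ij}\le x_{ih}+x_{jh}$ for all distinct $i,j,h$. These constraints imply $x\ge0$. Each pair $e$ has a weight $w_e>0$. We use the norm $\|x\|^2=\sum_ew_ex_e^2$, and write $W=\operatorname{diag}(w)$ and $\kappa=w_{\max}/w_{\min}$.

We consider two problems. The first is $\ell_2$ \emph{metric nearness}, which asks for the projection of a given $z$ onto $\MET$. The second is the \emph{regularized correlation clustering} relaxation of~\cite{veldt}. Given $d_e\in\{0,1\}$ and $\gamma>0$, it is
\begin{equation}\label{cc}
\begin{array}{ll}
\text{minimize}&\sum_ew_e\left(m_e+\frac1{2\gamma}m_e^2+\frac1{2\gamma}(x_e-d_e)^2\right)\\[2pt]
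\text{subject to}&x\in\MET,\quad x_e-d_e\le m_e,\quad d_e-x_e\le m_e\quad\text{for all }e.
\end{array}
\end{equation}
This is~\eqref{bap} in the variables $(x,m)$, with weights $w$ on both parts and $z=(d,-\gamma\one)$. Its objective equals $Q/\gamma-\frac\gamma2\sum_ew_e$.

\subsection{Blocks of Constraints}
Storing a random order of all the triangle inequalities would itself take cubic memory, so we shuffle blocks instead. Group the triples $i<j<h$ by the residue of $i+j+h$ modulo $n$. Split the constraints of each group into three blocks, according to whether $ij$, $ih$ or $jh$ is on the left side. Distinct triples with the same residue share no pair. The constraints in a block therefore involve disjoint variables, and projecting onto their intersection is the same as projecting onto each of them, in parallel or in sequence.

We obtain $3n$ blocks, and two more for the remaining constraints of~\eqref{cc}. Theorem~\ref{thm:shuffle} applies with the blocks as the sets. Theorem~\ref{thm:linear} applies to the same run, with the individual half-spaces as the sets.

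\subsection{Number of Passes}
For a triangle inequality $t$, let $a_t$ be its coefficient vector, which has one entry $1$ and two entries $-1$. The following bound is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:mult}
Every nonnegative combination $r$ of the vectors $a_t$ can be written as $r=\sum_t\lambda_ta_t$ with $\lambda\ge0$ and $\sum_t\lambda_t^2\le2\sum_er_e^2$.
\end{lemma}

\begin{corollary}\label{cor:metric}
Run Algorithm~\ref{alg} on either problem after shuffling the blocks once. It stores $O(n^2)$ numbers, and each pass takes $O(n^3)$ arithmetic operations in $O(n)$ parallel rounds. For every outcome of the shuffle, $x^k$ and $D_k$ converge linearly. Moreover, for $0<\epsilon<1$:
\begin{enumerate}
\item For metric nearness, $k=\widetilde O(\kappa^2/\epsilon^2)$ passes give $\E[Q^*-\bar D_k]\le\epsilon Q^*$.
\item For~\eqref{cc}, $k=\widetilde O(\kappa^2(\gamma+2)^4/\epsilon^2)$ passes give $\E[Q^*-\bar D_k]\le\epsilon\sum_ew_e$.
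\end{enumerate}
In each case the expected squared distance from $u^k$ to the optimum is at most twice the stated bound. Here $\widetilde O$ hides factors polylogarithmic in $n$.
\end{corollary}

\begin{proof}
It only remains to bound $B$. In both problems, the optimality conditions provide multipliers in which the triangle inequalities contribute $W^{-1}r$, where $r$ is a nonnegative combination of the $a_t$ and $r^Tx^*=0$. Rewrite $r$ using Lemma~\ref{lem:mult}. Since $r^Tx^*=0$, the new combination also uses only constraints that are tight at $x^*$. Summing $\lambda_tW^{-1}a_t$ within each block therefore gives valid multipliers $g_j$. The summands in a block are orthogonal, so over the $3n$ triangle blocks,
\begin{equation}\label{blockmult}
\sum_j\|g_j\|^2\le\frac3{w_{\min}}\sum_t\lambda_t^2\le6\kappa\,\|W^{-1}r\|^2 .
\end{equation}
For metric nearness $W^{-1}r=z-x^*$, and thus $B^2\le14\kappa Q^*$.

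For~\eqref{cc}, truncating a metric at $1$ gives a metric and increases no $|x_e-d_e|$. So the unique optimum has $m_e^*=|x_e^*-d_e|\le1$. On the coordinates $(x_e,m_e)$, the multipliers of the two additional blocks are $\lambda_e^+(1,-1)$ and $\lambda_e^-(-1,-1)$, with $\lambda_e^\pm\ge0$. They satisfy
\[
\lambda_e^++\lambda_e^-=\gamma+m_e^*\le\gamma+1,\qquad r_e/w_e=d_e-x_e^*-\lambda_e^++\lambda_e^- .
\]
Hence $|r_e|/w_e\le\gamma+2$, and~\eqref{blockmult} gives $B^2\le10\kappa(\gamma+2)^2\sum_ew_e$. Now apply Theorem~\ref{thm:shuffle}, whose bound is at most $O(L^4B^2/\sqrt k)$.
\end{proof}

\subsection{Feasible Outputs and a Stopping Criterion}
The iterates need not be exactly feasible. If $\delta\ge0$ is the largest violation of a triangle inequality by $x$, then $x+\delta\one\in\MET$. For~\eqref{cc} we then reset $m=|x-d|$. This correction is Lipschitz and fixes the optimum. Applying it to $x^k$ therefore gives feasible points $\hat x^k$ for which the computable gap $Q(\hat x^k)-D_k$ tends to zero linearly. Stopping when this gap is small certifies the objective value of an exactly feasible solution.

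The point $u^k$ can also be made feasible, with a constant-factor loss in the error of its distance variables. Let $x^\circ$ be the projection of any $x$ onto $\MET$, with multipliers as in~\eqref{blockmult}. Then $\|x-x^\circ\|^2=\sum_j\ip{g_j}{x-x^\circ}\le\sum_j\|g_j\|\dist(x,C_j)$, which implies
\[
\dist(x,\MET)^2\le6\kappa\sum_j\dist(x,C_j)^2 .
\]
As in~\cite{leventhal}, projecting onto an independent uniformly random triangle block thus multiplies the expected value of $\dist(x,\MET)^2$ by at most $1-1/(18\kappa n)$. It never increases the distance to $x^*$. Moreover, $\|\delta\one\|^2\le5\kappa n^2\dist(x,\MET)^2$. So the work of $O(\kappa\log(\kappa n))$ further passes, followed by the shift by $\delta$, produces an exact metric whose expected squared error is at most four times that of $u^k$.

\section{Discussion and Future Challenges}

Linear convergence on polyhedra and dual lower bounds can both be had without storing dual variables. A single shuffle is then enough to remove the explicit polynomial dependence on the number of constraints from the global rate. Our results are stated in exact arithmetic, and we have not tested the method experimentally.

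Several questions remain. Theorem~\ref{thm:linear} does not bound the number of passes before the linear rate takes over, and its ratio can be very close to one. Theorem~\ref{thm:shuffle} covers the early passes, but it concerns $u^k$, and we do not know whether the same bound holds for $x^k$ or for Dykstra's method. We also do not know whether its logarithmic factors are needed. Finally, the pass bounds of Corollary~\ref{cor:metric} depend on the weight ratio $\kappa$. This matters for the sparsest cut relaxation, where~\cite{veldt} typically takes $\kappa=n$. Theorem~\ref{thm:linear} and the $O(n^2)$ memory bound apply to that problem, but we have no polylogarithmic pass bound for it.

\appendix

\section{Small Multipliers for Triangle Inequalities}\label{app}

The first half of the proof is the classical duality between metrics and multicommodity flows~\cite{onaga}. The second half splits each flow path into triangles.

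\begin{proof}[Proof of Lemma~\ref{lem:mult}]
Write $\chi_e$ for the unit vector of a pair $e$. Let $E^+$ and $E^-$ be the sets of pairs on which $r$ is positive and negative. We claim that $r$ is a nonnegative combination of two kinds of vectors:
\begin{itemize}
\item $-\chi_e$, where $e\in E^-$;
\item $\chi_{ij}-\sum_{e\in P}\chi_e$, where $ij\in E^+$ and $P$ is a simple path from $i$ to $j$ in $E^-$.
\end{itemize}
If not, Farkas' lemma gives an $x$ with $r^Tx>0$, with $x\ge0$ on $E^-$, and with $x_{ij}$ at most the $x$-length of every such path. Let $\rho$ be the shortest-path distance in $E^-$ under the lengths $x$, truncated at $\max_e|x_e|$. Then $\rho\in\MET$, $\rho\le x$ on $E^-$, and $\rho\ge x$ on $E^+$. This gives $r^T\rho\ge r^Tx>0$. But $a_t^T\rho\le0$ for every $t$, so $r^T\rho\le0$, a contradiction.

In this combination, the coefficients of the vectors that involve a pair $e\in E^-$ add up to $|r_e|$. For a path $i_0,i_1,\dots,i_l$ we use the identity
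\[
\chi_{i_0i_l}-\sum_{s=0}^{l-1}\chi_{i_si_{s+1}}=\sum_{s=1}^{l-1}\left(\chi_{i_0i_{s+1}}-\chi_{i_0i_s}-\chi_{i_si_{s+1}}\right),
\]
and charge the term with index $s$ to the pair $i_si_{s+1}$. For a single pair $ij$ we choose any third node $h$, write
\[
-\chi_{ij}=\tfrac12(\chi_{ih}-\chi_{ij}-\chi_{jh})+\tfrac12(\chi_{jh}-\chi_{ij}-\chi_{ih}),
\]
and charge both terms to $ij$.

Let $\lambda_{t,e}$ be the total coefficient of $a_t$ charged to $e$, and let $\lambda_t=\sum_e\lambda_{t,e}$. Then $r=\sum_t\lambda_ta_t$ and $\sum_t\lambda_{t,e}\le|r_e|$. Each $t$ is charged only to the two pairs on which $a_t$ is negative. Therefore
\[
\sum_t\lambda_t^2\le2\sum_e\sum_t\lambda_{t,e}^2\le2\sum_er_e^2 .\qedhere
\]
\end{proof}

\end{document}
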